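# Optimal Direct Coupling Coherent Quantum Observers and an Exact Time Averaged Error–Disturbance Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the time averaged mean square performance that a linear time-invariant direct coupling observer can achieve when its order and initial state are free. For every closed linear quantum plant, the optimal cost is the value of an explicit finite semidefinite program, and nearly optimal observers are constructed from it. For plants with bounded motion and stationary initial second moments, the trade-off between stationary bounds on the full state error and on the back-action is found in closed form. The least order needed to come within $\delta$ of this trade-off grows like $\delta^{-2}$. A one mode example shows that weak coupling together with a positive definite total Hamiltonian imposes a nonzero error floor.

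## I. Introduction

A coherent quantum observer is a quantum system whose variables estimate those of a quantum plant without any measurement being made. Field coupled observers were studied in [1], [2], as part of the theory of coherent feedback [3], [4]. Petersen [5] introduced observers for which both systems are closed and interact only through a Hamiltonian. Since such an interconnection cannot be asymptotically stable, he judged it by time averages. He estimated one quadrature of each mode of a plant with zero Hamiltonian, and proposed three further problems: more general plants, optimal observers, and direct coupling control.

Later papers treat other special plants [6], [7] and observers which are also driven by a field [8]. The closest work to ours is that of Vladimirov and Petersen [9], [10]. They minimize a discounted mean square error plus a penalty on the coupling force, with the observer order fixed. They obtain first order necessary conditions, small gain bounds, and a solution within a special class. These results do not identify the best performance over all observers.

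We determine that performance for the infinite time average used in [5], applied to mean square quantities. Throughout, observers are linear and time-invariant, and their order and initial state are design variables. There are three results.

1. For any closed linear plant, the achievable performance is described by finitely many linear matrix inequalities (Theorem 1). The criterion may involve the plant variables, the coupling force, the observer outputs, and a trigonometric polynomial reference signal. If the plant Hamiltonian is positive definite and the reference has no constant part, two more inequalities describe the observers with positive definite total Hamiltonian.

2. Suppose the free motion is bounded and the initial second moment matrix $\Sigma$ is stationary. Let $U_e,U_b>0$ be stationary bounds on the full state estimation error and on the back-action. They can be met if and only if
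$$U_e^{-1}<\Sigma^{-1}+\Theta U_b\Theta^T,$$
where $\Theta$ is the commutation matrix of the plant. Reaching the boundary within a factor $1+\delta$ requires, and is possible with, an order proportional to $\delta^{-2}$ (Theorem 2). For the plants of [5], the boundedness and stationarity assumptions hold automatically.

3. For a one mode oscillator with isotropic $\Sigma$, we find the exact error floor in tracking the free motion when the coupling force tends to zero and the total Hamiltonian is positive definite (Theorem 3).

The second result is an error–disturbance relation of Heisenberg type. General measurements can have zero root mean square error with finite disturbance, and they obey the weaker relations of Ozawa [11] and Branciard [12]. Heisenberg's form is known to hold for noise independent of the object [11], for worst case calibration errors [13], and for the noise spectra of stationary linear detectors [14]. Here no unbiasedness or weak coupling is assumed. The restriction comes from linearity and time invariance.

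Several ideas in the construction are borrowed. Imitating dissipation by many oscillators is classical [15], and was applied to limits on classical measurement in [16]. Oscillators of negative energy are used as in [17]. The factorization in Step 2 of Section IV is of the kind used to prove the Kalman–Yakubovich–Popov lemma and its generalization [18], [19].

## II. Quantum Linear Systems

A closed linear quantum system has a vector $x_a$ of $n_a$ self-adjoint variables with
$$[x_a,x_a^T]=2i\Theta_a,\qquad \Theta_a=\mathrm{diag}(J,\dots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
Its Hamiltonian is $\frac12x_a^TR_ax_a$ with $R_a$ real symmetric. Then [20]
$$\dot x_a=A_ax_a,\qquad A_a=2\Theta_aR_a,\qquad A_a\Theta_a+\Theta_aA_a^T=0. \tag{1}$$
A real symmetric matrix $\Sigma_a$ equals $\mathrm{Re}\,\mathbb E\,x_a(0)x_a(0)^T$ for some state if and only if $\Sigma_a+i\Theta_a\ge0$, and the state can be taken Gaussian with zero mean [21]. This condition implies $\Sigma_a>0$.

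We write $(f;g)$ for a stacked column, and $[f,g^\dagger]$ for the matrix with entries $[f_j,g_k^*]$. On numerical matrices, $\dagger$ is the conjugate transpose. For complex linear combinations $f,g$ of the initial variables, put $\|f\|^2=\frac12\mathbb E(ff^*+f^*f)$. The Cauchy–Schwarz inequality gives
$$\tfrac12\big|[f,g^*]\big|\le\|f\|\,\|g\|. \tag{2}$$
Time averages and time averaged second moments are denoted by
$$\langle h\rangle=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau h(t)\,dt,\qquad \mathcal C(y)=\langle\mathrm{Re}\,\mathbb E\,yy^T\rangle .$$

Let $w=C_wx_a$ with $C_w$ real, and suppose that
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\,w^Tw\,dt<\infty. \tag{3}$$
The entries of $C_we^{A_at}$ are combinations of terms $t^ke^{st}$. Since $\Sigma_a>0$, condition (3) allows only terms with $\mathrm{Re}\,s<0$, or with $\mathrm{Re}\,s=0$ and $k=0$. Hence
$$w(t)=\sum_{\mu\in S}e^{-i\mu t}w_\mu+\text{exponentially decaying terms},\qquad w_\mu=W_\mu x_a(0). \tag{4}$$
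Here $S=-S$ consists of at most $n_a$ real numbers and $W_{-\mu}=\overline{W_\mu}$. We put $w_\mu=0$ for $\mu\notin S$. For every complex row vector $\beta$,
$$\beta\,\mathcal C(w)\beta^\dagger=\sum_\mu\|\beta w_\mu\|^2. \tag{5}$$

Differentiating (4) and then using (1) gives
$$W_\mu A_a=-i\mu W_\mu,\qquad W_\mu\Theta_aA_a^T=i\mu W_\mu\Theta_a. \tag{6}$$
Therefore $[w_\mu,w(t)^T]=e^{i\mu t}[w_\mu,w(0)^T]$. Inserting (4) and comparing frequencies gives part (a) of the lemma below. Part (b) follows because $[w(t),w(t)^T]$ is constant and so equals its time average. If $R_a>0$, then (6) gives $W_0=0$ and $iW_\mu\Theta_aW_\mu^\dagger=\frac\mu2W_\mu R_a^{-1}W_\mu^\dagger$, which yields part (c).

**Lemma 1.** *Assume (3), and let $K_\mu=\frac12[w_\mu,w_\mu^\dagger]$. Then:*

*(a) $[w_\mu,w_\lambda^\dagger]=0$ for $\lambda\ne\mu$, and $[w_\mu,w(0)^T]=2K_\mu$.*

*(b) $2\sum_\mu K_\mu=[w(0),w(0)^T]$.*

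*(c) If $R_a>0$, then $w_0=0$ and $\mu K_\mu\ge0$ for all $\mu$.*

## III. Direct Coupling Observers and Their Performance

The plant has $n$ variables $x_p$, commutation matrix $\Theta=\mathrm{diag}(J,\dots,J)$, and an arbitrary real symmetric Hamiltonian matrix $R_p$. Put $A_p=2\Theta R_p$. The initial second moments
$$\mathbb E\,x_p(0)x_p(0)^T=\Gamma=\Sigma+i\Theta\ge0$$
are given. The plant state need not be Gaussian.

An *observer* of order $n_o$ has $n_o$ canonical variables $x_o$. It is specified by real matrices $R_o=R_o^T$, $R_c$, $C_o$ and a zero mean initial state with finite second moments, independent of the plant. As in [5], the augmented system is (1) with
$$x_a=\begin{bmatrix}x_p\\x_o\end{bmatrix},\qquad R_a=\begin{bmatrix}R_p&R_c\\R_c^T&R_o\end{bmatrix}.$$
The observer has $m$ outputs $z_o=C_ox_o$, which need not commute with one another. It exerts the *coupling force* $u=2\Theta R_cx_o$, so that $\dot x_p=A_px_p+u$. Let
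$$w=(x_p;u;z_o),\qquad d=2n+m,\qquad E=[I\ \ 0\ \ 0],\qquad F=[A_p\ \ I\ \ 0].$$

**Definition 1.** An observer is *admissible* if $w$ satisfies (3). It has *positive energy* if $R_a>0$. Positive energy implies admissibility.

We have $E\dot w=Fw$, and both $u$ and $z_o$ commute with $x_p$. So every admissible observer satisfies
$$Fw_\mu=-i\mu Ew_\mu,\qquad \sum_\mu K_\mu E^T=iE^T\Theta. \tag{7}$$

We also fix a *reference signal* $r(t)=\Psi(t)x_p(0)$. Here $\Psi$ is a real matrix trigonometric polynomial with frequencies in a finite set $\Omega=-\Omega$. If $e^{A_pt}$ is bounded, the main example is the free motion $r(t)=e^{A_pt}x_p(0)$.

Performance is described by the matrix $\mathcal C(r;w)$. It determines the mean square estimation error $\mathcal C(z_o-C_px_p)$ for any $C_p$, and the mean square force $\mathcal C(u)$. When $r$ is the free motion, it also determines the back-action $\mathcal C(x_p-r)$.

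**Remark 1.** The requirement in [5] is that the error itself averages to zero. By Lemma 1(c), every positive energy observer meets it, so a mean square criterion is needed to compare observers. The observer constructed in [5] is not admissible, because the conjugate plant quadrature contains a term growing linearly in time.

## IV. Constructing Optimal Direct Coupling Observers

### A. The matrix inequalities

A real trigonometric polynomial with $n+m$ components and frequencies in $\Omega$ is determined by the vector $\xi$ of its constant, cosine and sine coefficients. This vector has length $\ell=|\Omega|(n+m)$. Differentiation acts on $\xi$ through a real skew-symmetric matrix $D$, which is nonsingular if $0\notin\Omega$. Evaluation at $t=0$ is a matrix $(L_x;L_z)$ with blocks of $n$ and $m$ rows. The polynomial is then $(L_x;L_z)e^{Dt}\xi$. Define
$$L=(L_x;\ L_xD-A_pL_x;\ L_z),\qquad\text{so that}\qquad EL=L_x,\quad FL=L_xD.$$

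The unknowns are a real symmetric $\ell\times\ell$ matrix $P$, a real skew-symmetric $\ell\times\ell$ matrix $K$, and a Hermitian $d\times d$ matrix $G$. Write $X=KL_x^T\Theta^{-1}$. We call $(P,K,G)$ *feasible* if

- **(C1)** $DK$ is symmetric;
- **(C2)** $P+iK\ge X\Gamma X^T$;
- **(C3)** $G\ge0$, and $iFGE^T$ is Hermitian;
- **(C4)** $(LKL^T+\mathrm{Im}\,G)E^T=E^T\Theta$.

We call it *positively feasible* if in addition

- **(C5)** $DK\le0$ and $iFGE^T\ge0$.

Since $\Gamma\ge0$, a Schur complement turns (C2) into a linear matrix inequality. Finally, define the affine function
$$\mathcal M(P,K,G)=\left\langle \Xi(t)\begin{bmatrix}\Sigma&\Sigma X^T\\X\Sigma&P\end{bmatrix}\Xi(t)^T\right\rangle+\begin{bmatrix}0&0\\0&\mathrm{Re}\,G\end{bmatrix}, \tag{8}$$
where $\Xi(t)=\mathrm{diag}(\Psi(t),Le^{Dt})$. Whenever positive energy is considered in this section, we assume $R_p>0$ and $0\notin\Omega$. We refer to this as the *positive case*.

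### B. From an observer to a feasible triple

Take an admissible observer. Let $\xi=Yx_a(0)$ be the coefficient vector of the part of $(x_p;z_o)$ with frequencies in $\Omega$. The corresponding part of $w$ is $Le^{Dt}\xi$. Define
$$P+iK=\mathbb E\,\xi\xi^T,\qquad G_\mu=\mathbb E\,w_\mu w_\mu^\dagger,\qquad G=\sum_{\mu\notin\Omega}G_\mu .$$
By (6), $DY=YA_a$. Hence $DK=-2Y\Theta_aR_a\Theta_a^TY^T$, which gives (C1).

Lemma 1(a) gives $[\xi,x_p(0)^T]=[\xi,(L_x\xi)^T]=2iX\Theta$. Thus $\nu=\xi-Xx_p(0)$ commutes with $x_p(0)$. It is therefore a linear function of $x_o(0)$, and is uncorrelated with $x_p(0)$. It follows that
$$P+iK-X\Gamma X^T=\mathbb E\,\nu\nu^T\ge0,\qquad \mathrm{Re}\,\mathbb E\,\xi x_p(0)^T=X\Sigma .$$
This gives (C2).

By (7), $iFG_\mu E^T=\mu EG_\mu E^T$, which gives (C3). The identity $G_\mu-\overline{G_{-\mu}}=2K_\mu$ shows that $i\,\mathrm{Im}\,G=\sum_{\mu\notin\Omega}K_\mu$. Also, $iLKL^T=\sum_{\mu\in\Omega}K_\mu$ by Lemma 1(a). So (C4) follows from (7). Distinct frequencies are orthogonal under time averaging, and hence $\mathcal C(r;w)=\mathcal M(P,K,G)$.

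If $R_a>0$, the formula for $DK$ gives $DK\le0$. In this case we replace $G$ by
$$G'=2\sum_{\mu>0,\ \mu\notin\Omega}K_\mu .$$
Lemma 1(c) and $G_\mu\ge2K_\mu$ give $0\le G'\le G$. Since $w_0=0$ and $K_{-\mu}=-\overline{K_\mu}$, we have $\mathrm{Im}\,G'=\mathrm{Im}\,G$. Moreover, $iFK_\mu E^T=\mu EK_\mu E^T\ge0$. Thus $(P,K,G')$ is positively feasible and $\mathcal M(P,K,G')\le\mathcal C(r;w)$.

### C. From a feasible triple to an observer

Now let a feasible triple be given, positively feasible in the positive case. We first build the whole augmented system from its normal modes, and then locate the plant inside it. We may assume that $m$ is even: otherwise add a dummy output and extend the triple by zeros.

**Step 1: Making the inequalities strict.** Let $K^1$ equal $D$ on the blocks of nonzero frequency, and $\mathrm{diag}(J,\dots,J)$ on the constant block if there is one. Then $K^1$ is nonsingular and $DK^1=D^2$. For $b$ large,
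$$G^1=\begin{bmatrix}2I+i\Theta&-2A_p^T&0\\-2A_p&bI&0\\0&0&I\end{bmatrix}>0 .$$
Put $K^0=\theta K^1$ and $G^0=G^1-iLK^0L^T$. Then (C1) and (C4) hold, and
$$iFG^0E^T=2\Theta R_p\Theta^T+\theta L_xD^2L_x^T .$$
Fix $\theta>0$ small, and let $P^0$ be a large multiple of $I$. The triple $(P^0,K^0,G^0)$ is feasible, with $G^0>0$ and with (C2) strict. In the positive case, both inequalities in (C5) are also strict.

Replace the given triple by
$$(1-\varepsilon)(P,K,G)+\varepsilon(P^0,K^0,G^0),$$
keeping the same notation. This changes $\mathcal M$ by $O(\varepsilon)$. The map $X\mapsto X\Gamma X^T$ is matrix convex, so for some $c_0>0$ independent of $\varepsilon$,
$$G\ge c_0\varepsilon I,\qquad P+iK-X\Gamma X^T\ge c_0\varepsilon I. \tag{9}$$
Since $\det K$ is a nonzero polynomial in $\varepsilon$, the matrix $K$ is nonsingular for all small $\varepsilon>0$. In the positive case, (C5) is strict.

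**Step 2: Factorizing $G$.** Let $G=\Phi\Phi^\dagger$ be the lower triangular Cholesky factorization. Then $E\Phi=[\Phi_{11}\ \ 0]$ with $\Phi_{11}$ invertible. Put $[\Lambda_1\ \ \Lambda_2]=i\Phi_{11}^{-1}F\Phi$. Since
$$iFGE^T=\Phi_{11}\Lambda_1\Phi_{11}^\dagger,$$
the matrix $\Lambda_1$ is Hermitian, and it is positive definite in the positive case. Complete $[\Lambda_1\ \ \Lambda_2]$ to a Hermitian $d\times d$ matrix $\Lambda$. In the positive case, choose the last diagonal block so large that $\Lambda>0$. Then
$$G=\Phi\Phi^\dagger,\qquad F\Phi=-iE\Phi\Lambda. \tag{10}$$
After multiplying $\Phi$ on the right by a unitary matrix, we may take $\Lambda$ real and diagonal. Write $\Phi=(\Phi_x;\Phi_u;\Phi_z)$.

**Step 3: The Hamiltonian.** Let $N\ge3$. Choose real numbers $\delta_1,\dots,\delta_N$ with $\sum_j\delta_j=0$ and $|\delta_j|\le\varepsilon$, such that the $N$ sets
$$\{\pm(\Lambda_{kk}+\delta_j):1\le k\le d\}$$
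are disjoint from one another and from $\Omega$. This is possible because only finitely many proper affine subspaces of the hyperplane $\sum_j\delta_j=0$ are excluded. In the positive case, also require $\Lambda+\delta_jI>0$.

Take self-adjoint variables $\xi$ with $[\xi,\xi^T]=2iK$. Take also $N$ independent $d$-vectors $a_j$ of annihilation operators, with $[a_j,a_j^\dagger]=I$, commuting with $\xi$. Let
$$\mathcal H=\tfrac14\xi^TK^{-1}D\xi+\sum_ja_j^\dagger(\Lambda+\delta_jI)a_j .$$
The matrix $K^{-1}D=-K^{-1}(DK)K^{-T}$ is symmetric by (C1). In the positive case, the quadratic form $\mathcal H$ is positive definite. The motion is $\dot\xi=D\xi$ and $\dot a_j=-i(\Lambda+\delta_jI)a_j$, which is bounded.

Put $\Phi_j=(\Phi_x;\ \Phi_u-i\delta_j\Phi_x;\ \Phi_z)$ and *define*
$$(x_p;u;z_o)=w=L\xi+\frac1{\sqrt N}\sum_j(\Phi_ja_j+\text{h.c.}), \tag{11}$$
where h.c. is the entrywise adjoint. By (10) and $FL=L_xD$, we have $\dot x_p=A_px_p+u$. By $\sum_j\delta_j=0$ and (C4),
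$$\frac1{2i}[w,x_p^T]=LKL_x^T+\mathrm{Im}\,\frac1N\sum_j\Phi_j\Phi_x^\dagger=E^T\Theta .$$
Thus $x_p$ has the commutation relations of the plant, and $u,z_o$ commute with it.

Let $x_o$ be a canonical basis of the real linear combinations of variables that commute with $x_p$. Then $u$ and $z_o$ are linear functions of $x_o$. Up to a constant, $\mathcal H=\frac12x_a^TR_ax_a$ with $x_a=(x_p;x_o)$. The equation $\dot x_p=A_px_p+u$ shows that the plant block of $R_a$ is exactly $R_p$. We have therefore defined $R_o$, $R_c$ and $C_o$, with
$$n_o=\ell+2dN-n .$$

**Step 4: The initial state.** We would like all $a_j$ to start in the vacuum, but the state must be a product with the given plant state. This conflict can be confined to the collective variable $\hat a=N^{-1/2}\sum_ja_j$. In this step all operators are taken at time zero. In Steps 4 and 5, implied constants are independent of $\varepsilon$ and $N$.

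Let $\hat x$ consist of the $2d$ quadratures of $\hat a=(\hat q+i\hat p)/2$. By (11),
$$x_p=L_x\xi+B\hat x,\qquad BB^T=\mathrm{Re}\,EGE^T\ge c_0\varepsilon I,\qquad \|B\|=O(1).$$
Let the rows of $B_\perp$ be an orthonormal basis of $\ker B$, and put $\zeta=B_\perp\hat x$. Then
$$\hat x=B^T(BB^T)^{-1}(x_p-L_x\xi)+B_\perp^T\zeta. \tag{12}$$
Put $\nu=\xi-Xx_p$ and $\nu'=\zeta-X'x_p$, where $X'$ is defined by $[\zeta,x_p^T]=2iX'\Theta$. Both vectors commute with $x_p$. The matrices $X$, $X'$ and the commutation matrix of $(\nu;\nu')$ are $O(1)$.

By (12) and a dimension count, $(x_p;\nu;\nu')$ is a basis of the span of $(\xi;\hat x)$. So the observer variables are spanned by $\nu$, $\nu'$ and the quadratures of the $N-1$ combinations of the $a_j$ orthogonal to $\hat a$. Put these $N-1$ combinations in the vacuum. Independently, give $(\nu;\nu')$ the zero mean Gaussian state with real second moments
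$$\mathrm{diag}(P-X\Sigma X^T,\ b'\varepsilon^{-1}I).$$
By (9) and a Schur complement, this satisfies the uncertainty condition for a large enough constant $b'$.

In the resulting product state,
$$\mathrm{Re}\,\mathbb E\,\xi\xi^T=P,\qquad \mathrm{Re}\,\mathbb E\,\xi x_p^T=X\Sigma .$$
By (12), the second moments of $\hat a$ are $O(\varepsilon^{-1})$.

**Step 5: The time averages.** For each $j$,
$$a_j=N^{-1/2}\hat a+(1-1/N)^{1/2}a_j',$$
where $a_j'$ is in the vacuum and is uncorrelated with $\hat a$. So the second moments of $a_j$ differ from their vacuum values by $O(1/(N\varepsilon))$.

By the choice of the $\delta_j$, all cross terms between different $a_j$ average to zero, as do those between $a_j$ and $(r;\xi)$. The variables $(r;\xi)$ contribute the first term of (8). Since $e^{-i(\Lambda+\delta_jI)t}$ is unitary and $\|\Phi_j\|=O(1)$, the $j$th summand of (11) contributes
$$\frac1N\Big(\mathrm{Re}\,\Phi_j\Phi_j^\dagger+O\big(\tfrac1{N\varepsilon}\big)\Big)=\frac1N\Big(\mathrm{Re}\,G+O\big(\varepsilon+\tfrac1{N\varepsilon}\big)\Big).$$
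We sum over $j$ and take $\varepsilon=N^{-1/2}$. Together with Section IV-B, this proves the main result.

**Theorem 1.** *Consider any plant and reference signal as in Section III.*

*(i) For every admissible observer there is a feasible triple with $\mathcal M(P,K,G)\le\mathcal C(r;w)$.*

*(ii) For every feasible triple and all large $N$, there is an admissible observer of order $O(N)$, with $e^{A_at}$ bounded and a Gaussian initial state, such that*
$$\mathcal C(r;w)=\mathcal M(P,K,G)+O(N^{-1/2}).$$

*Consequently, a bound $\mathcal C(r;w)<U$ can be met if and only if some feasible triple has $\mathcal M<U$. For every $Q\ge0$,*
$$\inf_{\text{admissible observers}}\mathrm{tr}\,Q\,\mathcal C(r;w)=\inf_{\text{feasible triples}}\mathrm{tr}\,Q\,\mathcal M(P,K,G).$$
*If $R_p>0$ and $0\notin\Omega$, all these statements also hold for positive energy observers and positively feasible triples.*

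**Remark 2.** The size of this semidefinite program depends only on $n$, $m$ and $|\Omega|$. It covers the infinite time average of the cost in [9], [10], with the observer order, state and output matrix free. With $m=0$, it gives the optimal time averaged quadratic cost for direct coupling coherent control.

**Remark 3.** Driving the observer by vacuum fields, as in [8], cannot improve on the closed observers of Theorem 1(ii). Suppose that $dx_a=A_ax_a\,dt+B_a\,dv$, that the plant equation is unchanged, and that $A_a\Theta_a+\Theta_aA_a^T+B_a\Theta_vB_a^T=0$, where $I+i\Theta_v$ is the Ito matrix of $v$; see [20]. Then (4) acquires the term $\int_0^t\phi(t-s)\,dv(s)$, with $\phi(s)=C_we^{A_as}B_a$.

Condition (3) forces $\phi$ to decay, so $W_\mu B_a=0$. Hence (6), Lemma 1(a), (C1) and (C2) remain true. Add $\int_0^\infty\phi(I+i\Theta_v)\phi^Tds$ to $G$. This matrix satisfies (C3), because $E\dot\phi=F\phi$ and $E\phi(0)=0$. Condition (C4) is the time average of $[w(t),x_p(t)^T]=2iE^T\Theta$. So Theorem 1(i) holds for these open observers as well.

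## V. The Trade-off Between Error and Back-Action

In this section $e^{A_pt}$ is bounded, so that
$$e^{A_pt}=\sum_{\omega\in\Omega}e^{-i\omega t}\Pi_\omega$$
with spectral projections $\Pi_\omega$. Call a real matrix $U$ *stationary* if $A_pU+UA_p^T=0$. Equivalently, $\Pi_\omega U=U\Pi_\omega^\dagger$ for all $\omega$, and then $U=\sum_\omega\Pi_\omega U\Pi_\omega^\dagger$. The matrix $\Theta$ is stationary, and we assume that $\Sigma$ is. This holds for thermal states, and for every state when $A_p=0$.

All plant variables are to be estimated, so $m=n$. Let $r(t)=e^{A_pt}x_p(0)$, and fix either of the two errors
$$e=z_o-x_p\qquad\text{or}\qquad e=z_o-r .$$
The answer will be the same for both. Put $\mathcal E=\mathcal C(e)$ and $\mathcal B=\mathcal C(x_p-r)$. Let $U_e,U_b>0$ be stationary, and define the stationary matrix
$$Z=\Theta U_b^{-1}\Theta^T=(\Theta U_b\Theta^T)^{-1}.$$

### A. A bound for observers of a given order

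Suppose an admissible observer has $\mathcal E\le U_e$ and $\mathcal B\le U_b$. Let $x_\mu$ and $e_\mu$ be the coefficients of $e^{-i\mu t}$ in $x_p$ and $e$. Fix $\omega\in\Omega$ and a row vector $\alpha=\alpha\Pi_\omega$. Define $H$ by
$$e_\omega=(H-I)x_p(0)+(\text{a linear function of }x_o(0)).$$
Put $\gamma=\alpha H\Pi_\omega$ and $\beta=\gamma\Theta U_b^{-1}$. Stationarity gives $\beta=\beta\Pi_\omega$ and
$$\alpha H\Theta\beta^\dagger=\beta U_b\beta^\dagger=\gamma Z\gamma^\dagger. \tag{13}$$

Let $k=n+n_o$. List the frequencies $\mu\ne\omega$ in $S$, adding dummy frequencies so that there are exactly $k$. For these put $f_\mu=\alpha e_\mu$ and $g_\mu=\beta x_\mu$. Also put $g_\omega=\beta(x_p(0)-x_\omega)$.

The signals $\alpha r$ and $\beta r$ contain only the frequency $\omega$. Hence $f_\mu$ is a linear function of $w_\mu$ for either choice of error. Let $s=\sum_{\mu\ne\omega}\|f_\mu\|^2$. Summing over frequencies as in (5), and using $\Sigma\ge\Pi_\omega\Sigma\Pi_\omega^\dagger$, we obtain
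$$\alpha U_e\alpha^\dagger\ge(\gamma-\alpha)\Sigma(\gamma-\alpha)^\dagger+s,\qquad \beta U_b\beta^\dagger\ge\sum_{\mu\ne\omega}\|g_\mu\|^2+\|g_\omega\|^2. \tag{14}$$

For $\mu\ne\omega$, let $\kappa_\mu=\frac12[f_\mu,(\beta x_p(0))^*]$. For either error, Lemma 1 and $\sum_\omega\Pi_\omega=I$ give
$$\sum_\mu[e_\mu,x_p(0)^T]=[e(0),x_p(0)^T]=-2i\Theta .$$
Removing the term $\mu=\omega$ and using (13), we find
$$\sum_{\mu\ne\omega}\kappa_\mu=-i\,\gamma Z\gamma^\dagger. \tag{15}$$

Let $f$ be the column of the $k$ operators $f_\mu$. Let $g$ be the column of the $k+1$ operators $g_\mu$, with $g_\omega$ last. By Lemma 1(a),
$$\tfrac12[f,g^\dagger]=\mathrm{diag}(\kappa_\mu)\,[I\ \ \mathbf 1],$$
where $\mathbf 1$ is a column of ones. The matrix $O=(I+\mathbf 1\mathbf 1^T)^{-1/2}[I\ \ \mathbf 1]$ has orthonormal rows, and
$$\tfrac12[f,(Og)^\dagger]=\mathrm{diag}(\kappa_\mu)\,(I+\mathbf 1\mathbf 1^T)^{1/2}.$$
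Every diagonal entry of this square root equals
$$c=1+\frac{\sqrt{k+1}-1}{k}=1+\frac1{1+\sqrt{n+n_o+1}}. \tag{16}$$
Take the trace, and apply (2) and the Cauchy–Schwarz inequality. By (13)–(15),
$$c\,\gamma Z\gamma^\dagger\le s^{1/2}(\gamma Z\gamma^\dagger)^{1/2},$$
so $s\ge c^2\gamma Z\gamma^\dagger$. Substituting into (14) and minimizing over $\gamma$ gives
$$\alpha U_e\alpha^\dagger\ge\alpha(\Sigma^{-1}+c^{-2}Z^{-1})^{-1}\alpha^\dagger .$$
Both matrices are stationary, and $\omega$ and $\alpha=\alpha\Pi_\omega$ were arbitrary. Hence
$$U_e^{-1}\le\Sigma^{-1}+c^{-2}\,\Theta U_b\Theta^T. \tag{17}$$

### B. Approaching the bound

Now let $H=\Sigma(\Sigma+Z)^{-1}$. Define $X$ by
$$L_xe^{Dt}X=e^{A_pt},\qquad L_ze^{Dt}X=He^{A_pt}.$$
Then $DX=XA_p$ and $LX=(I;0;H)$. Let $\chi=1$ if $e=z_o-x_p$, and $\chi=0$ if $e=z_o-r$. For $A_\star=0$ or $A_\star=-A_p$, set
$$P+iK=X\Gamma X^T,\qquad G=VU_bV^\dagger,\qquad V=(I;\ A_\star;\ \chi I-iH\Theta U_b^{-1}).$$
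We have $KL_x^T\Theta^{-1}=X$ and $DK=-2X\Theta R_p\Theta^TX^T$, so (C1) and (C2) hold. Condition (C4) follows from
$$LKL^TE^T=(\Theta;0;H\Theta),\qquad \mathrm{Im}\,GE^T=(0;0;-H\Theta).$$
Finally, $FGE^T=(A_p+A_\star)U_b$ is real and skew-symmetric, which gives (C3).

For this triple, (8) gives the back-action $U_b$ and the error
$$(H-I)\Sigma(H-I)^T+HZH^T=(\Sigma^{-1}+Z^{-1})^{-1}.$$
If $A_\star=0$, the force block of $\mathcal M$ is zero. If $A_\star=-A_p$ and $R_p>0$, the triple is positively feasible. Theorem 1(ii) now gives observers with these values up to $O(n_o^{-1/2})$.

If $U_e^{-1}<\Sigma^{-1}+Z^{-1}$, we apply this construction to a slightly smaller multiple of $U_b$, and both bounds are met. Suppose instead that $U_e^{-1}=\Sigma^{-1}+Z^{-1}$, and that an observer meets the bounds $(1+\delta)U_e$ and $(1+\delta)U_b$. Taking the trace in (17) for these bounds gives $1-c^{-2}=O(\delta)$. By (16), $n_o$ is then at least a constant times $\delta^{-2}$. This proves the following theorem.

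**Theorem 2.** *Let $e^{A_pt}$ be bounded, and let $\Sigma$, $U_e>0$ and $U_b>0$ be stationary. For either choice of the error $e$:*

*(i) An admissible observer with $\mathcal E\le U_e$ and $\mathcal B\le U_b$ exists if and only if*
$$U_e^{-1}<\Sigma^{-1}+\Theta U_b\Theta^T. \tag{18}$$
*It can be chosen with $\mathcal C(u)$ arbitrarily small. Alternatively, if $R_p>0$, it can be chosen with positive energy.*

*(ii) If such an observer has order $n_o$, then (17) holds, with $c$ given by (16).*

*(iii) If the two sides of (18) are equal, then the least order of an admissible observer with $\mathcal E\le(1+\delta)U_e$ and $\mathcal B\le(1+\delta)U_b$ lies between two positive constant multiples of $\delta^{-2}$ as $\delta\downarrow0$.*

## VI. Observers for a One Mode Plant

### A. A plant with zero Hamiltonian

Consider the example of [5], with $x_p=(q;p)$ and $A_p=0$. Let $\Sigma=\mathrm{diag}(\sigma_q^2,\sigma_p^2)$. For an admissible observer with a scalar output estimating $q$, put
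$$\epsilon_q^2=\langle\mathbb E(z_o(t)-q(0))^2\rangle,\qquad \eta_p^2=\langle\mathbb E(p(t)-p(0))^2\rangle .$$
Append a zero output, and apply (17) with $U_e=\mathcal E+\theta I$ and $U_b=\mathcal B+\theta I$. Using $(U_e^{-1})_{11}\ge1/(U_e)_{11}$ and letting $\theta\downarrow0$, we get
$$\epsilon_q^2\left(\frac1{\sigma_q^2}+\frac{\eta_p^2}{c^2}\right)\ge1 .$$
In our units, Heisenberg's relation is $\epsilon_q\eta_p\ge1$. The term $\sigma_q^{-2}$ accounts for prior knowledge, and $c>1$ is the cost of finite order.

**Remark 4.** Time invariance is essential here. Take $n_o=2$, $R_o=0$ and $R_c=\frac12J^T$, so that $\dot x_p=x_o$ and $\dot x_o=-x_p$. Disconnect the observer at $t=\pi/2$, and use $z_o=-x_o$. Then $\mathcal C(z_o-r)=0$ and $\mathcal B$ is finite. By Theorem 2, permanently connected observers cannot approach this performance, whatever their order.

### B. An oscillator with a weakly coupled positive energy observer

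Theorem 2(i) offers either a small coupling force or positive energy. We now show that one cannot always have both. Let $A_p=\omega J$ with $\omega>0$, let $\Sigma=\sigma I$, and let $e=z_o-r$. Consider a positive energy observer with
$$\tfrac12\mathrm{tr}\,\mathcal C(u)\le\rho\,\omega^2,\qquad 0<\rho<\tfrac32. \tag{19}$$

Write $w_\mu=(x_\mu;u_\mu;z_\mu)$. Let $\alpha=[1\ \ i]/\sqrt2$ and $y=\alpha x_p(0)$. Then $\alpha A_p=-i\omega\alpha$ and $[y,y^*]=2$. Also, $\alpha U\alpha^\dagger=\frac12\mathrm{tr}\,U$ for real symmetric $U$. Define the numbers
$$l_\mu=\tfrac12[\alpha x_\mu,(\alpha x_\mu)^*],\quad h_\mu=\tfrac12[\alpha z_\mu,(\alpha x_\mu)^*],\quad k_\mu=\tfrac12[\alpha z_\mu,(\alpha z_\mu)^*].$$
Lemma 1 gives
$$\sum_\mu l_\mu=1,\qquad \sum_\mu h_\mu=0,\qquad \mu l_\mu\ge0,\qquad \mu k_\mu\ge0,\qquad |h_\mu|^2\le l_\mu k_\mu .$$
Since $\alpha u_\mu=-i(\mu-\omega)\alpha x_\mu$, it follows from (2), (5) and (19) that $\sum_{\mu<0}|l_\mu|\le\rho$. Hence $\sum_\mu|l_\mu|\le1+2\rho$. With $h=h_\omega$, we obtain
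$$2|h|\le\sum_\mu|h_\mu|\le\Big((1+2\rho)\sum_\mu|k_\mu|\Big)^{1/2}.$$

By Lemma 1(a), $\alpha z_\omega=hy+h'y^*+\nu$ for some number $h'$ and some linear function $\nu$ of $x_o(0)$. By (2), $\|\nu\|^2\ge k_\omega-|h|^2+|h'|^2$ and $\|\alpha z_\mu\|^2\ge|k_\mu|$. Therefore
$$\tfrac12\mathrm{tr}\,\mathcal E\ge\sigma|1-h|^2-|h|^2+\sum_\mu|k_\mu|\ge\sigma|1-h|^2+\frac{3-2\rho}{1+2\rho}|h|^2 .$$
Minimizing over $h$ gives the lower bound in the theorem below.

For the converse, let $h=\sigma/(\sigma+3)$. Define $X$ by $L_xe^{Dt}X=\frac12e^{A_pt}$ and $L_ze^{Dt}X=he^{A_pt}$, and put
$$P=(\sigma+1)XX^T,\quad K=2XJX^T,\quad G=\tfrac12V(I+iJ)V^T,\quad V=(I;0;-2hI).$$
Then $KL_x^TJ^{-1}=X$, and
$$DK=-2\omega XX^T,\qquad P+iK-X\Gamma X^T=X(I+iJ)X^T,\qquad iFGE^T=\tfrac\omega2(I+iJ).$$
The two terms in (C4) are $(\frac12J;0;hJ)$ and $(\frac12J;0;-hJ)$. So the triple is positively feasible. Its force block is zero, and its error per quadrature is
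$$\sigma(1-h)^2+3h^2=\frac{3\sigma}{\sigma+3}.$$
Theorem 1(ii) now completes the proof of the following result.

**Theorem 3.** *Let $A_p=\omega J$ with $\omega>0$, $\Sigma=\sigma I$ and $e=z_o-r$. Every positive energy observer satisfying (19) has*
$$\tfrac12\mathrm{tr}\,\mathcal E\ge\left(\frac1\sigma+\frac{1+2\rho}{3-2\rho}\right)^{-1}.$$
*The infimum of $\frac12\mathrm{tr}\,\mathcal E$ over these observers tends to $3\sigma/(\sigma+3)$ as $\rho\downarrow0$.*

For large $\sigma$, this floor approaches three times the vacuum variance, however much back-action is allowed.

## VII. Conclusions

With the order and initial state of the observer free, time averaged mean square design of linear direct coupling observers and controllers reduces exactly to a finite semidefinite program. Under the assumptions of Section V, the trade-off between error and back-action is the single inequality (18), and its boundary is approached at the sharp rate $n_o^{-1/2}$.

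We have not determined the optimum at a prescribed order, or the optimum for the discounted criterion of [9], [10]. The construction also uses closely spaced frequencies, so its time averages may converge slowly. The best performance under a joint limit on order and averaging time remains open.
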